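# Testing null weights of multidimensional MLP: a sharp local lower bound due to the symmetry of the hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-determinant test that $k$ prescribed weights of a tanh multilayer perceptron (MLP) with $H$ hidden units are null. We assume identifiability up to the symmetries of the network, an invertible information matrix, and independent inputs and noise with second moments. Since hidden units carry no labels, the null set is a union of subspaces, and the limit of the statistic can be the value of a random assignment problem instead of a $\chi^2_k$ variable. We find the resulting loss of power against local alternatives, in the worst case over the model and the tested weights, when the sample size tends to infinity first and $H$ is large. For an explicit $\Delta(H,k)$, the log-determinant test always detects a noncentrality $(1+o(1))\Delta$. For suitable weights and a suitable Gaussian model, no test that keeps its level locally detects every alternative of noncentrality at least $(1-o(1))\Delta$. When $k\le H$ we have $\Delta\sim2k\ln H$, whereas the usual $\chi^2_k$ theory gives the order $\sqrt k$.

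## 1 Introduction

Let $(Y_t,Z_t)$, $1\le t\le n$, be independent copies of a pair $(Y,Z)\in\mathbb R^d\times\mathbb R^{d'}$. [Rynkiewicz, 2005] proposed to decide whether some weights of an MLP fitted to these data can be removed by comparing two minima of a log-determinant cost. The weights are considered there up to the symmetries of the network. We show that these symmetries limit the power of every test, and that in the worst case the log-determinant test reaches this limit, constant included.

### 1.1 The model

We consider the regression $Y_t=F_{W^0}(Z_t)+\varepsilon_t$, with

$$F_W(z)=\beta+\sum_{j=1}^H a_j\tanh(b_j+w_j^Tz),\qquad \beta,a_j\in\mathbb R^d .$$

The vector $W\in\mathbb R^s$ collects all the weights. Permutations of the hidden units and sign changes $(a_j,b_j,w_j)\mapsto-(a_j,b_j,w_j)$ generate a finite group $G$ that leaves $F_W$ unchanged. The model is called *regular* if the following conditions hold.

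- The noise is centered, independent of $Z$, and has an invertible covariance matrix $\Gamma_0$. Moreover $E\|Z\|^2<\infty$.
- The parameter set $\Theta_s$ is compact and $G$-invariant, and $W^0$ is an interior point.
- If $W\in\Theta_s$ and $F_W(Z)=F_{W^0}(Z)$ a.s., then $W\in GW^0$.
- The matrix $I_0=E[\nabla F_{W^0}(Z)^T\Gamma_0^{-1}\nabla F_{W^0}(Z)]$ is invertible, where $\nabla F$ is the $d\times s$ Jacobian with respect to $W$.

In particular the number of hidden units is known, so the divergences found by [Fukumizu, 2003] for redundant units play no role here.

### 1.2 Testing the number of parameters

A *mask* $M$ is a set of $k=s-q\ge1$ coordinates of $W$. Let $E_M$ be the subspace on which they vanish, and let $\Theta_q=\Theta_s\cap E_M$. The null hypothesis is that some network of $\Theta_q$ computes the regression function. The statistic is

$$T_n=n\Big(\min_{\Theta_q}U_n-\min_{\Theta_s}U_n\Big),\qquad U_n(W)=\ln\det\Big(\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\Big),$$

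and the test rejects when $T_n$ exceeds the $1-\alpha$ quantile $c_\alpha$ of $\chi^2_k$.

Assume $W^0\in\Theta_q$. The null hypothesis corresponds to the set $G\Theta_q$, and several of the subspaces $gE_M$, $g\in G$, may contain $W^0$. We call the distinct ones the *branches* $E_1,\dots,E_N$, and we write $C$ for their union. A mask involves at most $L$ hidden units, where

$$L=\min(k,H),\qquad\text{so that}\qquad N\le H^L. \tag{1}$$

Let $P_{n,h}$ be the law of the sample when $W^0$ is replaced by $W^0+h/\sqrt n$. For large $n$ the null hypothesis holds under $P_{n,h}$ exactly when $h\in C$. We say that tests $\varphi_n$ have *local level* $\alpha$ if $\limsup_nE_{n,h}\varphi_n\le\alpha$ for every $h\in C$. The size of an alternative is measured by its *noncentrality*

$$\delta(h)=\min_{u\in C}\,(h-u)^TI_0(h-u).$$

The limit $\chi^2_k$ of [Rynkiewicz, 2005] (see also [Rynkiewicz, 2008]) treats the null set as a single branch. This is correct for almost every point of $E_M$, and then the test is powerful as soon as $\delta(h)$ is large compared with $\sqrt k$. However, many branches can meet at a network for which some inputs are useless, which is a natural place to remove weights.

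To describe what happens there, define for $u\ge0$

$$\psi(u)=\tfrac12\big(v^2-v+\ln(1+v)\big),\qquad\text{where }v\ge0\text{ solves }v(1+v)=u,$$

and set

$$\Delta(H,k)=k\,\psi^{-1}\Big(\frac{L\ln H}{k}\Big).$$

As $H\to\infty$,

$$\Delta(H,k)\sim\begin{cases}2k\ln H&\text{if }k\le H,\\ 2H\ln H&\text{if }H\le k\ll H\ln H,\\ 2\sqrt{kH\ln H}&\text{if }k\gg H\ln H.\end{cases}$$

We prove two matching statements, for $H$ large and uniformly in $k$ and $d$.

- In every regular model and for every mask, the log-determinant test has local level $\alpha$ and detects all $h$ with $\delta(h)\ge(1+o(1))\Delta$ (Theorem 1).
- For an explicit mask and an explicit regular Gaussian model with $k+1$ inputs, every test of local level $\alpha$ has power at most $\alpha+o(1)$ somewhere in $\{\delta(h)\ge(1-o(1))\Delta\}$ (Theorem 2).

Limits that are minima of $\chi^2$ variables are known. They follow from the theorem of [Chernoff, 1954], as shown in [Drton, 2009, Proposition 3.5], and Lemma 1 below only adapts this fact to $U_n$. Our main contribution is the lower bound with its exact constant.

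The closest lower bound we know is that of [Carpentier and Verzelen, 2019]. They find, up to constants, the separation rates for testing that a Gaussian mean is sparse, which is another union of coordinate subspaces. Perfect matchings appear in [Addario-Berry et al., 2010] and [Choi et al., 2026], but as the alternative to a simple null hypothesis, and a squared signal of order $H$ is then critical. Here the matchings form the null hypothesis, and for $k=H$ the critical value is $2H\ln H$.

Our proof uses priors with matching moments, following [Lepski et al., 1999] and [Cai and Low, 2011], with an atom at zero as in [Wu and Yang, 2019]. We match the moments of the *proportion* of null weights in each group of inputs. The exact constant is obtained by bounding the likelihood ratio in $L^{1+r}$, with $r$ small, instead of $L^2$.

## 2 Asymptotic properties of $T_n$

### 2.1 Asymptotic distribution

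**Lemma 1.** *In a regular model, under $P_{n,h}$, $T_n$ converges in law to $\delta(X)$, where $X\sim\mathcal N(h,I_0^{-1})$. This limit is the minimum of $N$ noncentral $\chi^2_k$ variables, whose noncentralities are the squared $I_0$-distances from $h$ to the branches. For $h=0$ it has the law $\chi^2_k$ if and only if $N=1$.*

**Proof.** Put $W_n=W^0+h/\sqrt n$ and $|u|^2=u^TI_0u$. Then $U_n(W)=\ln\det\Gamma_n(W,W_n)$, where $\Gamma_n(W,W')$ is the empirical second moment matrix of the vectors $\varepsilon_t+F_{W'}(Z_t)-F_W(Z_t)$.

On $\Theta_s$ the function $F_W$ is bounded, and its derivatives of order $i=1,2$ are $O(1+\|Z\|^i)$. The summands of $\Gamma_n$ and of its first two derivatives in $W$ are therefore continuous in $(W,W')$ and dominated by a multiple of $\|\varepsilon\|^2+(1+\|\varepsilon\|)(1+\|Z\|^2)$. This variable is integrable, so the uniform law of large numbers applies [van der Vaart, 1998, Example 19.8].

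It follows that $U_n$ converges uniformly to

$$\ln\det\big(\Gamma_0+E[(F_W-F_{W^0})(Z)\,(F_W-F_{W^0})(Z)^T]\big),$$

which is continuous and minimal only on $GW^0$. Since $U_n$ is $G$-invariant, its minimum on $\Theta_q$ equals its minimum on $G\Theta_q$. The minimizers on $\Theta_s$ and on $G\Theta_q$ can both be chosen so that they tend to $W^0$ in probability.

We have $\partial_i\partial_jU_n=\operatorname{tr}(\Gamma_n^{-1}\partial_i\partial_j\Gamma_n)-\operatorname{tr}(\Gamma_n^{-1}\partial_i\Gamma_n\Gamma_n^{-1}\partial_j\Gamma_n)$. At $W=W'=W^0$ the limit of $\partial_i\Gamma_n$ is zero, and that of $\partial_i\partial_j\Gamma_n$ is $E[\partial_iF\,\partial_jF^T+\partial_jF\,\partial_iF^T]$. So the Hessian of $U_n$ tends to $2I_0$, uniformly on shrinking neighborhoods of $W^0$. Moreover

$$\sqrt n\,\nabla U_n(W_n)=-\frac2{\sqrt n}\sum_t\nabla F_{W_n}(Z_t)^T\,\Gamma_n(W_n,W_n)^{-1}\varepsilon_t\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,4I_0),$$

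because $\nabla F_{W_n}(Z)\to\nabla F_{W^0}(Z)$ in $L^2$ and $\Gamma_n(W_n,W_n)\to\Gamma_0$.

Thus $X_n=h-\frac12I_0^{-1}\sqrt n\,\nabla U_n(W_n)$ converges in law to $X$. For any random $u=o_P(\sqrt n)$, Taylor's formula gives

$$n\big(U_n(W^0+u/\sqrt n)-U_n(W_n)\big)=|u-X_n|^2-|h-X_n|^2+o_P(1)\,|u-h|^2 .$$

Comparison with $u=0$ shows that both minimizers correspond to $u=O_P(1)$. On any bounded set and for large $n$, $\sqrt n(\Theta_s-W^0)$ coincides with $\mathbb R^s$, and $\sqrt n(G\Theta_q-W^0)$ coincides with $C$. Hence $T_n=\delta(X_n)+o_P(1)$.

Each branch has codimension $k$, which gives the description of the limit. If $h=0$ and $N\ge2$, the squared distances from $X$ to $E_1$ and $E_2$ both have mean $k$, and they differ almost surely. Their minimum then has mean less than $k$. ∎

### 2.2 Level and power

Differentiation in $y$ shows that

$$\psi(u)=\max_{y\ge0}\ \frac12\Big(\frac{uy}{1+y}+\ln(1+y)-y\Big), \tag{2}$$

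with the maximum at $y=v$. Therefore $\psi$ is convex and $\psi(0)=0$. The inequality $\ln(1+v)\ge v-v^2/2$ gives

$$v\le2\sqrt{\psi(u)}. \tag{3}$$

So $\psi$ is an increasing bijection of $[0,\infty)$ with a concave inverse. Finally, $\psi(u)\sim u^2/4$ at zero and $\psi(u)\sim u/2$ at infinity, which gives the three equivalents of $\Delta$ stated above.

**Theorem 1.** *Consider a regular model, any mask of $k$ weights with $W^0\in\Theta_q$, and $\alpha\in(0,1)$. The limit $\pi(h)=\lim_nP_{n,h}(T_n>c_\alpha)$ exists for every $h$, and:*

1. *$\sup_{h\in C}\pi(h)=\alpha$.*
2. *$1-\pi(h)\le N\exp\big(-\kappa+\sqrt{2\kappa/\alpha}\big)$, where $\kappa=k\psi(\delta(h)/k)$.*
3. *For each $\eta\in(0,1)$ there is $H^*$, depending only on $\alpha$ and $\eta$, such that for $H\ge H^*$,*
$$\delta(h)\ge(1+\eta)\Delta(H,k)\quad\Longrightarrow\quad\pi(h)\ge1-\eta .$$

**Proof.** The limit law in Lemma 1 has no atom, so $\pi(h)=P(\delta(X)>c_\alpha)$.

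If $h\in C$, one of the $N$ variables is a central $\chi^2_k$, and $\pi(h)\le\alpha$. This is the intersection-union argument of [Berger, 1982]. If $h$ belongs to $E_1$ and to no other branch, the other noncentralities at $xh$ tend to infinity with $x$, so $\pi(xh)\to\alpha$. This proves 1.

Chebyshev's inequality gives $c_\alpha\le k+\sqrt{2k/\alpha}$. Let $u=\delta(h)/k=v(1+v)$, and let $A$ be one of the $N$ variables. Its noncentrality is at least $ku$, so

$$P(A\le c_\alpha)\le e^{vc_\alpha/2}\,Ee^{-vA/2}\le\exp\Big(\frac{vc_\alpha}2-\frac{kuv}{2(1+v)}-\frac k2\ln(1+v)\Big)\le\exp\Big(-\kappa+\frac v2\sqrt{2k/\alpha}\Big).$$

By (3), $v\sqrt k/2\le\sqrt\kappa$. A union bound over the branches gives 2.

If $\delta(h)\ge(1+\eta)\Delta$, convexity gives $\kappa\ge(1+\eta)L\ln H$. By (1), the bound in 2 is then at most $\exp(-\eta\kappa/(1+\eta)+\sqrt{2\kappa/\alpha})$. Since $\kappa\ge\ln H$, this is less than $\eta$ for large $H$. ∎

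### 2.3 An example

Take $k+1$ independent inputs $Z^0\sim\mathcal N(0,\tau^2)$ and $Z^1,\dots,Z^k\sim\mathcal N(0,1)$. The noise is standard Gaussian in $\mathbb R^d$, and

$$F_{W^0}(z)=\sum_{j=1}^Ha_j\tanh(z^0-j\tau),\qquad a_j\ne0. \tag{4}$$

The set $\Theta_s$ is a closed ball centered at the origin, with $W^0$ in its interior.

Let $m=\lfloor k/L\rfloor$, and split $\{1,\dots,k\}$ into blocks $B_1,\dots,B_L$ of size $m$ or $m+1$. **The mask removes the connections from the inputs of $B_l$ to the hidden unit $l$, for $l=1,\dots,L$.** It contains $k$ weights. Every relabelling of the mask is a branch, so the branches are indexed by the injections $\sigma:\{1,\dots,L\}\to\{1,\dots,H\}$.

For $\theta\in\mathbb R^{H\times k}$, let $h(\theta)$ be the direction that changes the weight from input $i\ge1$ to unit $j$ by $\theta_{ji}$, and changes nothing else. Write $\theta_{j,B_l}$ for the part of row $j$ indexed by $B_l$, and

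$$D(\theta)=\min_\sigma\sum_{l=1}^L\|\theta_{\sigma(l),B_l}\|^2 .$$

Then $h(\theta)\in C$ if and only if $D(\theta)=0$. Finally put $g_j=\tanh'(Z^0-j\tau)$ and $J=\big(a_j^Ta_{j'}E[g_jg_{j'}]\big)_{j,j'\le H}$.

**Lemma 2.** *The model (4) is regular. Its matrix $I_0$ is block diagonal, with one copy of $J$ for each input $i\ge1$ and one block for all the other weights. For every $d\ge1$ and $\gamma\in(0,1)$, one can choose $\tau$ and the $a_j$ so that*

$$(1-\gamma)I\preceq J\preceq I,\qquad\text{and consequently}\qquad\delta(h(\theta))\ge(1-\gamma)D(\theta). \tag{5}$$

*If $d\ge H$, one can obtain $J=I$.*

**Proof.** A vector in the kernel of $I_0$ gives an identity, valid for all $z$,

$$\dot\beta+\sum_j\dot a_j\tanh(z^0-j\tau)+\sum_ja_j(\dot b_j+\dot w_j^Tz)\tanh'(z^0-j\tau)=0 .$$

Fix $z^1,\dots,z^k$ and continue the identity to complex $z^0$. The function $\tanh(z^0-j\tau)$ has infinitely many simple poles, all with real part $j\tau$. The double poles must cancel, so the affine function $\dot b_j+\dot w_j^Tz$ vanishes for infinitely many $z^0$. As $z^1,\dots,z^k$ are arbitrary, $\dot b_j=0$ and $\dot w_j=0$. The simple poles then give $\dot a_j=0$, and finally $\dot\beta=0$. Thus $I_0$ is invertible. (See [Fukumizu, 1996] for general results of this kind.)

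For identifiability we use the theorem of [Sussmann, 1992]. It concerns a scalar tanh network with no null output weight, no constant unit, and no two units with equal or opposite affine arguments. Such a network is determined up to $G$ by its function, among the networks with the same number of units. Apply it to $c^TF_{W^0}$, where $c^Ta_j\neq0$ for all $j$. This identifies the hidden units up to $G$, and the linear independence just proved identifies the output weights.

The derivative of $F$ with respect to the weight from input $i\ge1$ to unit $j$ is $a_jg_jZ^i$. All other derivatives depend only on $Z^0$. This gives the block structure.

Let $(e_j)$ be the canonical basis of $\mathbb R^d$. If $d\ge H$, the choice $a_j=e_j/\|g_j\|_{L^2}$ gives $J=I$. For general $d$, take $a_j=e_1/\|g_j\|_{L^2}$. With $\phi$ the standard normal density,

$$\tau E[g_jg_{j'}]=\int\tanh'(x)\tanh'(x+(j-j')\tau)\,\phi(j+x/\tau)\,dx .$$

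As $\tau\to\infty$, this tends to a positive limit if $j=j'$ and to zero otherwise. Hence $J\to I$, and a common rescaling of the $a_j$ gives the bounds on $J$. The bound on $\delta$ follows from the block structure. ∎

When $J=I$, Lemmas 1 and 2 show that, under $W^0$,

$$T_n\xrightarrow{\ \mathcal D\ }D(\xi),$$

where $\xi$ is an $H\times k$ matrix of independent standard normal variables. This is the value of a random assignment problem with independent $\chi^2$ costs. Two cases are explicit.

- For $k=1$ the limit is the minimum of $H$ independent $\chi^2_1$ variables. The test rejects with limiting probability $\alpha^H$.
- For $k=2H$ the costs are exponential with mean 2. By Parisi's formula, proved in [Linusson and Wästlund, 2004] and [Nair et al., 2005], the limit has mean $2\sum_{j=1}^Hj^{-2}$. This is less than $\pi^2/3$ for every $H$, while $\chi^2_{2H}$ has mean $2H$.

The test is thus very conservative at such a point, and one could hope to improve its detection threshold by using another statistic. The next section shows that this is impossible to first order.

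## 3 A lower bound for all tests

### 3.1 The likelihood ratio of one block

Let $P=\mathcal N(0,I_m)$. Let $Q$ be the law of $\sqrt\lambda\,\omega+\xi$, where $\omega$ is uniform on the unit sphere of $\mathbb R^m$ and $\xi\sim P$ is independent of $\omega$. Put $\Lambda=dP/dQ$.

**Lemma 3.** *Let $\kappa=m\psi(\lambda/m)$. For every $r>0$,*

$$E_Q\Lambda^{1+r}\le\exp\big(r(1+2r)\kappa+2r\sqrt\kappa\big).$$

**Proof.** We have $\ln\Lambda(x)=\lambda/2-f(\sqrt\lambda\,\|x\|)$, where $f(y)=\ln Ee^{y\omega_1}$. We first show that

$$f(y)\ge\max_{0\le\rho<1}\Big(\rho y+\frac m2\ln(1-\rho^2)\Big),\qquad y\ge0. \tag{6}$$

This is an integrated form of a bound on Bessel ratios of the type given by [Amos, 1974].

The radial function $x\mapsto Ee^{\omega^Tx}$ is equal to its Laplacian. So $R=f'\ge0$ satisfies $R(0)=0$ and

$$R'=1-R^2-(m-1)R/y .$$

The maximizer $\rho(y)$ in (6) solves $y(1-\rho^2)=m\rho$. It is increasing, so $\rho/y=(1-\rho^2)/m$ is decreasing, and

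$$\rho'\le\rho/y=1-\rho^2-(m-1)\rho/y .$$

Thus $(R-\rho)'\ge0$ wherever $R-\rho<0$. Since $R(0)=\rho(0)=0$, we get $R\ge\rho$. Both sides of (6) vanish at zero, and their derivatives are $R$ and $\rho$. This proves (6).

Now write $\lambda/m=v(1+v)$ and use (6) with $\rho^2=v/(1+v)$. Then $\rho\sqrt\lambda=v\sqrt m$, and

$$\ln\Lambda(x)\le\frac m2\big(v(1+v)+\ln(1+v)\big)-v\sqrt m\,\|x\|=\kappa+v\sqrt m\,(\sqrt m-\|x\|).$$

The norm is 1-Lipschitz. The Gaussian Poincaré and concentration inequalities therefore give $E\|\xi\|\ge\sqrt{m-1}\ge\sqrt m-1$ and $Ee^{c(E\|\xi\|-\|\xi\|)}\le e^{c^2/2}$. Take $c=rv\sqrt m$, which is at most $2r\sqrt\kappa$ by (3). We obtain

$$E_Q\Lambda^{1+r}=E_P\Lambda^r\le\exp(r\kappa+c+c^2/2)\le\exp\big(r\kappa+2r\sqrt\kappa+2r^2\kappa\big).\qquad∎$$

### 3.2 Two priors that cannot be distinguished

**Lemma 4.** *For every integer $K\ge1$ and every $\gamma\in(0,1)$, there are a number $B$ and probability measures $\nu_0$ on $[1,B]$ and $\nu_1$ on $\{0\}\cup[1,B]$, with the same moments up to order $K$, such that $\nu_1(\{0\})\ge1-\gamma^2$.*

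**Proof.** For $A>1$ let $x_i=A^i$, $0\le i\le K$, and $\ell_i=\prod_{j\ne i}x_j/(x_j-x_i)$. By Lagrange interpolation, $f(0)=\sum_i\ell_if(x_i)$ for each polynomial $f$ of degree at most $K$.

Consider the measure with mass $\max(\ell_i,0)$ at each $x_i$, and the measure with mass 1 at zero and mass $\max(-\ell_i,0)$ at each $x_i$. They have the same moments of orders $0,\dots,K$. As $A\to\infty$, $\ell_0\to1$ and $\ell_i\to0$ for $i\ge1$, so their common total mass tends to 1. Take $A$ large, normalize the two measures, and put $B=A^K$. ∎

**Lemma 5.** *Let $\gamma\in(0,1/2)$. There is $H^*(\gamma)$ such that the following holds for all $H\ge H^*(\gamma)$, $k\ge1$ and $\alpha\in(0,1)$. There is a bounded set $\mathcal B\subset\{\theta:D(\theta)\ge(1-\gamma)^3\Delta(H,k)\}$ such that every test $\varphi$ based on $\theta+\xi\in\mathbb R^{H\times k}$, with $E_\theta\varphi\le\alpha$ whenever $D(\theta)=0$, satisfies*

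$$\inf_{\theta\in\mathcal B}E_\theta\varphi\le\alpha+4\gamma .$$

**Proof.** All terms $o(1)$ refer to $H\to\infty$ with $\gamma$ fixed, and are uniform in $k$. Take $K=\lceil8/\gamma^3\rceil$, and $\nu_0,\nu_1,B$ from Lemma 4. Define $p$ and $\lambda$ by

$$p=\frac{2\ln H}{H},\qquad m\psi(\lambda/m)=(1-\gamma)\ln H .$$

For large $H$ we have $pB\le1$.

*Size of the signal.* We claim that, for large $H$,

$$L\lambda\ge(1-\gamma)^2\Delta(H,k). \tag{7}$$

Put $x=k/L$, so that $m=\lfloor x\rfloor$ and $\Delta=Lx\,\psi^{-1}(\ln H/x)$. By concavity, $\lambda\ge(1-\gamma)\,m\psi^{-1}(\ln H/m)$. It remains to see that $m\psi^{-1}(\ln H/m)\ge(1-\gamma)\,x\psi^{-1}(\ln H/x)$. If $x\ge1/\gamma$, this follows from $(1-\gamma)x\le m\le x$. If $x<1/\gamma$, both $m\psi^{-1}(\ln H/m)$ and $x\psi^{-1}(\ln H/x)$ are $(2+o(1))\ln H$. This proves (7).

*The priors.* For $b\in\{0,1\}$ we define a law $\Pi_b$ for $\theta$. Draw $V_1,\dots,V_L$ independently from $\nu_b$. Given these variables, draw the vectors $\theta_{j,B_l}$ independently as follows. With probability $pV_l$ the vector is zero. Otherwise its first $m$ coordinates are uniform on the sphere of radius $\sqrt\lambda$, and the remaining coordinate, if there is one, is zero.

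Under $\Pi_0$ every $V_l$ is at least 1. So the set of pairs $(j,l)$ with $\theta_{j,B_l}=0$ contains a random bipartite graph on $H+L$ vertices with edge probability $p$. By [Erdős and Rényi, 1964], the random bipartite graph on $H+H$ vertices with this edge probability has a perfect matching with probability $1-o(1)$. Restricting the matching to $L$ vertices of one side gives

$$\Pi_0(D(\theta)=0)=1-o(1). \tag{8}$$

Under $\Pi_1$, a block with $V_l=0$ costs $\lambda$ whichever unit it is assigned to. The expected number of other blocks is at most $\gamma^2L$. Markov's inequality and (7) give

$$\Pi_1(\mathcal B)\ge1-\gamma,\qquad\mathcal B=\Big\{\theta:\ \sum\theta_{ji}^2\le HL\lambda,\ \ D(\theta)\ge(1-\gamma)^3\Delta\Big\}. \tag{9}$$

*Distance between the mixtures.* Under either prior the $L$ blocks of observations are independent. The additional coordinate of a block of size $m+1$ is independent noise, which we discard. One block then consists of $H$ vectors $x_1,\dots,x_H\in\mathbb R^m$. Given $V_l=V$, its density with respect to $Q^{\otimes H}$ is

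$$\prod_{j=1}^H(1+pVy_j)=\sum_{i=0}^H(pV)^i\,S_i(y_1,\dots,y_H),\qquad y_j=\Lambda(x_j)-1,$$

where $S_i$ is the elementary symmetric polynomial of degree $i$. Under $Q^{\otimes H}$ the $y_j$ are independent and centered.

Let $r=\gamma/2$ and $\mu=E_Q|y_1|^{1+r}$. Since $\mu\le1+E_Q\Lambda^{1+r}$, Lemma 3 with $\kappa=(1-\gamma)\ln H$ gives

$$\mu\le H^{r(1-\gamma^2)+o(1)} .$$

We use the inequality of [von Bahr and Esseen, 1965]: martingale differences $d_j$ satisfy $E|\sum d_j|^{1+r}\le2\sum E|d_j|^{1+r}$ for $0\le r\le1$. It applies to the decomposition

$$S_i(y_1,\dots,y_H)=\sum_{j=1}^Hy_j\,S_{i-1}(y_1,\dots,y_{j-1}),$$

and induction on $i$ yields $E|S_i|^{1+r}\le(2H\mu)^i$. Therefore

$$(pB)^i\,E|S_i|\le\zeta^i,\qquad\zeta=pB\,(2H\mu)^{1/(1+r)} .$$

Now $\zeta^{1+r}\le H^{-r\gamma^2+o(1)}=H^{-\gamma^3/2+o(1)}$ and $1+r\le3/2$. For large $H$ this gives $\zeta\le H^{-\gamma^3/4}\le1/2$.

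Integrate the density with respect to $\nu_0$ and $\nu_1$, and subtract. The terms of degree $i\le K$ cancel. For $i>K$ the two moments differ by at most $B^i$. So the total variation distance for one block is at most

$$\frac12\sum_{i>K}\zeta^i\le\zeta^{K+1}\le H^{-2}.$$

There are $L\le H$ independent blocks. The two mixture laws of $\theta+\xi$ are thus within total variation distance $1/H$.

*End of the proof.* By (8), the average power of $\varphi$ under $\Pi_0$ is at most $\alpha+o(1)$. Its average power under $\Pi_1$ is then at most $\alpha+\gamma$ for large $H$. By (9),

$$\inf_{\mathcal B}E_\theta\varphi\le\frac{\alpha+\gamma}{1-\gamma}\le\alpha+4\gamma .\qquad∎$$

### 3.3 The lower bound for the MLP

**Theorem 2.** *For each $\eta\in(0,1)$ there is $H^*(\eta)$ with the following property. Let $H\ge H^*(\eta)$, $k\ge1$, $d\ge1$ and $\alpha\in(0,1)$. Consider the model and the mask of Section 2.3, with (5) satisfied for $\gamma=\eta/4$. There is a bounded set*

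$$\mathcal A\subset\{h:\ \delta(h)\ge(1-\eta)\Delta(H,k)\}$$

*such that every sequence of tests $\varphi_n$ of local level $\alpha$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{h\in\mathcal A}E_{n,h}\varphi_n\le\alpha+\eta .$$

*The tests may depend on $W^0$ and on the laws of the inputs and of the noise.*

**Proof.** Take $\mathcal B$ from Lemma 5 and $\mathcal A=\{h(\theta):\theta\in\mathcal B\}$. By (5), $\delta\ge(1-\gamma)^4\Delta\ge(1-\eta)\Delta$ on $\mathcal A$.

The noise is standard Gaussian, and $\sqrt n(F_{W^0+h/\sqrt n}-F_{W^0})(Z)\to\nabla F_{W^0}(Z)h$ in $L^2$. So, under $P_{n,0}$,

$$\ln\frac{dP_{n,h}}{dP_{n,0}}=h^TR_n-\frac12h^TI_0h+o_P(1),\qquad R_n=\frac1{\sqrt n}\sum_t\nabla F_{W^0}(Z_t)^T\varepsilon_t\xrightarrow{\ \mathcal D\ }\mathcal N(0,I_0).$$

Choose a subsequence along which $\inf_{\mathcal A}E_{n,h}\varphi_n$ tends to its upper limit and $(\varphi_n,R_n)$ converges in law under $P_{n,0}$ to some $(\varphi,R)$. Le Cam's third lemma [van der Vaart, 1998, Theorem 6.6] gives, along this subsequence and for every $h$,

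$$E_{n,h}\varphi_n\to E\big[\varphi\exp(h^TR-\tfrac12h^TI_0h)\big]=:\pi^*(h).$$

This is the power function of the test $E[\varphi\mid R]$, viewed as a function of the observation $X=I_0^{-1}R$ in the experiment $X\sim\mathcal N(h,I_0^{-1})$.

Let $h=h(\theta)$. By Lemma 2, $X$ consists of $k$ independent columns with laws $\mathcal N(\theta_{\cdot i},J^{-1})$ and of an independent part whose law does not depend on $\theta$. Since $J^{-1}\succeq I$, we can simulate $X$ from $\theta+\xi$: add independent $\mathcal N(0,J^{-1}-I)$ noise to each column, and draw the remaining part separately.

Hence $\theta\mapsto\pi^*(h(\theta))$ is the power function of a test based on $\theta+\xi$. If $D(\theta)=0$, then $h(\theta)\in C$ and this power is at most $\alpha$. Lemma 5 gives $\inf_{\mathcal A}\pi^*\le\alpha+4\gamma=\alpha+\eta$. Along the subsequence, $\lim\inf_{h\in\mathcal A}E_{n,h}\varphi_n\le\pi^*(h')$ for each $h'\in\mathcal A$, and the theorem follows. ∎

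## 4 Conclusion

In a regular MLP, the $\chi^2_{s-q}$ critical value keeps the log-determinant test at local level $\alpha$, although the statistic has this limit law at $W^0$ only when a single branch passes through $W^0$. Where many branches meet, the power suggested by the $\chi^2$ law can be out of reach for every test. For $k=H$ weights, the critical noncentrality can rise from the order $\sqrt H$ to $2H\ln H$.

Theorems 1 and 2 identify $\Delta(H,k)$ as the worst-case threshold, to first order as $H\to\infty$ and for all $k$ and $d$. In the model of Section 2.3, no other cost function or locally valid calibration can lower it by a fixed factor, even when the noise is known to be standard Gaussian. The log-determinant test attains it with second moments only.

These results are local, and the sample size tends to infinity before $H$. They also do not say that the test is optimal for each mask. If the same input is removed from half of the units, the limit problem with $J=I$ is the sparsity test of [Carpentier and Verzelen, 2019], for which they report that infimum-type tests lose a logarithmic factor. We have not determined the threshold of an arbitrary given mask.
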